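# From Probabilistic k^m-Anonymity to Differential Privacy: Polynomial-Time Release of Itemset Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic k^m-anonymity asks that a few random items of an individual are, with high probability, shared by many others. It can hold even when every complete record is unique. Differential privacy is a much stronger guarantee, but it is hard to obtain on such data: a record with $t$ items contains $\binom tm$ itemsets of size $m$, and noisy counting needs supports of order $\binom tm^{1/2}$.

We show that probabilistic anonymity removes this barrier, at the price of a constant factor in the itemset size. Suppose that $M$ random items of a random record are shared by $k$ records with probability at least $\sigma$, where records of unequal length are weighted by likelihood. If $k\ge\sqrt t\cdot\mathrm{poly}(M,\log(t/\delta))/\varepsilon$, an $(\varepsilon,\delta)$-differentially private algorithm releases the distribution of $m$ random items of a random record with expected total variation error $1-\sigma+O(m/M)$. Its expected running time is polynomial in $t$, $M$ and the number of records. The threshold on $k$ depends neither on the number of records nor on the number of possible items. For fixed $M$ and $\varepsilon$, its dependence on $t$ is optimal up to logarithmic factors. The result is asymptotic, and its constants are large.

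## I. INTRODUCTION

A set-valued dataset stores a set of items for each individual, such as visited places or purchased goods. A handful of items often identifies a person [2]. Terrovitis et al. [3] therefore proposed k^m-anonymity, under which every occurring set of at most $m$ items must occur in $k$ records. Ács, Achara and Castelluccia [1] required this only for a random itemset, with probability $\sigma$. Their relaxation can be tested by sampling, so the cost of anonymization is no longer exponential in $m$.

Neither model constrains an adversary who knows more than $m$ items, whereas differential privacy [4] does. Ács et al. object, among other things, that noisy counts of complete records are of little use when records are unique. Counting itemsets instead is also costly, because one individual affects exponentially many counts. This leaves a basic question. *If the itemsets of a dataset are anonymous, can their distribution be released with differential privacy, without an exponential cost in either $k$ or the running time?*

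We prove that it can, for itemsets whose size is a small constant fraction of the size for which anonymity holds. Anonymity thus serves as a condition for accuracy, while privacy holds on every input.

The idea is to sample long tuples of items, which we call anchors, and to publish the noisy item frequencies of the records containing each anchor. These frequencies define a set of $m$-tuples, which we call a container. A container may be much larger than the set of tuples of a single record. However, anonymity forces the excess to be a small power of the *supports* of the tuples concerned. Those supports then pay for enough noisy measurements to fit a low-rank model inside every container.

**Contributions:** We obtain the following results.

1) We give a differentially private algorithm, running in expected polynomial time, whose error on $\sigma$-$k^M$-anonymous data (Definition 1) is $1-\sigma+O(m/M)$ once $k\ge\sqrt t\cdot\mathrm{poly}(M,\log(t/\delta))/\varepsilon$ (Theorem 1). Its output estimates frequencies and generates synthetic $m$-tuples. It does not generate complete records.

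2) If the data become anonymous only after generalization, a suitable generalization can be chosen privately from a public list (Theorem 2).

3) For fixed $M$, the factor $\sqrt t$ is necessary (Theorem 3). Moreover, no private algorithm is accurate on random halves of a dataset whose records are easily re-identified (Theorem 4).

## II. RELATED WORK

Ács et al. [1] and Terrovitis et al. [3] reach anonymity by generalizing items. Li et al. [5] showed that ordinary k-anonymization with a data-independent recoding is differentially private when preceded by subsampling. Their method keeps only repeated complete records, so it releases nothing when all recoded records are distinct.

Noisy counts have been published for items [6] and for records [7]. Private set union [8] can be applied to the $m$-itemsets of each record, but its noise is then of order $\binom tm^{1/2}/\varepsilon$. Keeping fewer itemsets per record reduces the signal faster than the noise. Efficient private algorithms are known for frequent contiguous substrings [9], of which a record has only quadratically many.

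For marginals over $d$ attributes, the algorithms of Thaler et al. [10], Dwork et al. [11] and Feldman and Kothari [12] need about $d^{O(\sqrt m)}$, $d^{\lceil m/2\rceil/2}$ and, for average error $\alpha$, $d^{O(\log(1/\alpha))}$ records, respectively. Their error is measured as a fraction of the whole population. In sparse data, typical supports are a vanishing fraction of the population.

The closest result is the PREM mechanism of Ghazi et al. [13]. Applied to itemsets, it gives a small relative error plus an additive error of $\sqrt t\,m/\varepsilon$ times logarithmic factors. This accuracy is stronger than ours, since it covers every itemset and loses nothing in $m$. However, PREM maintains a weight for every possible record, so its running time is exponential in $t$. Later work obtains efficient synthetic data for query families of bounded treewidth [14], which the family of all $m$-itemsets is not. To our knowledge, no polynomial-time algorithm was known to achieve our guarantee with a threshold polynomial in both $t$ and $m$.

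Our proofs use several known ideas. Lemma 2 is related to pinning and correlation rounding [15]. Anchors are sampled with the device of Karp and Luby [16]. Lemma 4 combines the tensor-train decomposition [17] with column sampling [18], and is a classical analogue of the improper learner for product states of Bakshi et al. [19]. The fitting step is the Frank–Wolfe method with an approximate oracle [20], applied to a matching loss [21]. Theorem 3 is the standard fingerprinting argument [22], [23]. The new ingredients are the comparison between container sizes and supports, and the privacy accounting that it makes possible.

## III. MODEL

Let $\mathbb I$ be a finite universe of items. A dataset $D$ consists of $n$ records $D_u\subseteq\mathbb I$ of lengths $1\le t_u\le t$, where $t$ is public. For a tuple $s\in\mathbb I^\ell$, we write $s\subset D_u$ if all its entries belong to $D_u$. Put
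$$\mu_u(s)=t_u^{-\ell}\,\mathbf 1[s\subset D_u],\qquad W(s)=\sum_u\mu_u(s).$$
Thus $\mu_u$ is the law of $\ell$ independent uniform items of $D_u$, and $W/n$ is the law of $\ell$ such items of a random record. We want to release $W$ on $\mathbb I^m$, and all norms of $W$ are taken over $\mathbb I^m$.

**Definition 1 ($\sigma$-$k^M$-anonymity).** The *crowd* of $u$ at $s\subset D_u$ is $\mathrm{cr}(u,s)=W(s)/\mu_u(s)$. The dataset is $\sigma$-$k^M$-anonymous if $\Pr[\mathrm{cr}(u,s)\ge k]\ge\sigma$, where $u$ is uniform and $s\in\mathbb I^M$ is drawn from $\mu_u$.

The crowd is the reciprocal of the posterior probability that $s$ came from $u$. If all records have the same length, it is the support of $s$, that is, the number of records containing $s$.

In that case, the definition of [1], with its uniform distribution on occurring itemsets, implies ours. Indeed, condition on the number $\ell\le M$ of distinct entries of $s$. These entries form an occurring $\ell$-itemset, chosen with probability proportional to its support. Such a choice is no more likely than a uniform one to have support below $k$.

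For unequal lengths, our definition differs from [1]. The weighting prevents a few very long records from making every dataset count as anonymous.

Anonymous datasets need not contain repeated records. Encode a table with $t$ binary attributes by (attribute, value) items. Any $M$ attributes split the rows into at most $2^M$ groups, so at most $2^Mk$ rows lie in groups smaller than $k$. Hence
$$\text{every binary table is $\sigma$-$k^M$-anonymous for } k=(1-\sigma)2^{-M}n. \tag{1}$$

**Definition 2 (Differential privacy).** Two distributions $P,P'$ are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. An algorithm is $(\varepsilon,\delta)$-differentially private if adding one record always yields $(\varepsilon,\delta)$-close output distributions.

We charge unit time for real arithmetic, for comparing items, and for drawing uniform or Gaussian variables.

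**Theorem 1.** *Let $m\le M$ and $t$ be positive integers, let $\varepsilon,\delta\in(0,1]$, and put $\lambda=\ln(1000Mt/\delta)$. There are a threshold $k_0=O(M^{36}\lambda^3\sqrt t/\varepsilon)$ and an algorithm that outputs a description of a function $\widehat W:\mathbb I^m\to[0,\infty)$, such that:*

1) *The algorithm is $(\varepsilon,\delta)$-differentially private on all datasets with record lengths at most $t$.*

2) *If $D$ is $\sigma$-$k^M$-anonymous with $k\ge k_0$, then*
$$\mathbb E\|\widehat W-W\|_1\le n\Big(1-\sigma+\frac{200\,m}{M}\Big).$$

3) *The expected running time is polynomial in $n,t,M$. So is the expected time to evaluate $\widehat W(s)$ and, provided $\|\widehat W\|_1\ge1$, to draw a tuple from $Q=\widehat W/\|\widehat W\|_1$.*

The total variation distance between $Q$ and $W/n$ is at most $\|\widehat W-W\|_1/n$, where $Q$ is arbitrary if $\widehat W=0$. If all records have length $t$, then $t^m\widehat W(s)$ estimates the support of $s$.

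If $M\le200m$, the output $\widehat W=0$ proves the theorem, so we assume $M>200m$. We use the parameters
$$b=\frac{26\lambda^{3/2}\sqrt{Mt}}{\varepsilon},\qquad K=\frac{15\lambda^2M^{33}\sqrt t}{\varepsilon},\qquad \kappa=2^{69}MK,\qquad k_0=6M^2\lambda\kappa .$$

We also need the following fact [24, Propositions 1.3 and 1.6]. Perturb two vectors at Euclidean distance $\Delta$ by independent Gaussian noise of variance $v$ in each coordinate. With $\xi=\Delta^2/(2v)$, the resulting laws are $(\xi+2\sqrt{\xi\lambda},e^{-\lambda})$-close. In particular,
$$\Delta^2/v\le\varepsilon^2/(13\lambda)\quad\Longrightarrow\quad\text{the laws are }(\varepsilon/2,e^{-\lambda})\text{-close}. \tag{2}$$

We first reduce to records of nearly equal length. Divide the records into classes $\tau\le t_u<(1+1/M)\tau$, where $\tau$ ranges over the powers of $1+1/M$ in $[1,t]$. There are $J\le1+2M\ln t\le2M\lambda$ classes. Let $N(s)$ be the support of $s$ within the class under consideration.

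**Lemma 1.** *Let $D$ be $\sigma$-$k^M$-anonymous with $k\ge k_0$, and draw $(u,s)$ as in Definition 1. With $N$ taken in the class of $u$, we have $\Pr[N(s)<\kappa]\le1-\sigma+1/M$.*

*Proof:* Let $W_c$ be the part of $W$ contributed by class $c$. Given $s$, the class of $u$ is $c$ with probability $W_c(s)/W(s)$. For the class of $u$, this ratio is therefore below $1/(JM)$ with probability at most $1/M$. Within a class, $\mu_v(s)\le e\mu_u(s)$ whenever $s\subset D_u$. So, except with probability $1-\sigma+1/M$,
$$eN(s)\ge W_c(s)/\mu_u(s)\ge k/(JM)\ge e\kappa. \qquad\blacksquare$$

The algorithm processes the classes independently and adds their outputs. A record affects only its own class, so it suffices to prove privacy for one class. *Until the classes are recombined at the end of Section V-C, the symbols $n$, $W$ and $N$ refer to one fixed class.* Let $\rho$ be the probability that $N(s)<\kappa$ for $M$ random items $s$ of a random record of this class. Put
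$$\tau'=(1+1/M)^2\tau,\qquad V=(\tau')^m.$$
Then $t_u^m\le V\le1.1\,\tau^m$.

## IV. SAMPLING FOR CONTAINERS

### A. What a random anchor reveals

Let $L=\lfloor M/2\rfloor$, and choose $\ell$ uniformly from $\{L,\dots,M-1\}$. For $a\in\mathbb I^\ell$ and an item $i$, let $N(a,i)$ be the support of $a$ extended by $i$. Call a pair $(a,s)\in\mathbb I^\ell\times\mathbb I^m$ *good* if $N(a,s_j)\ge\kappa$ for every $j$, and
$$\prod_{j=1}^m\frac{N(a)}{N(a,s_j)}\le\Big(\frac{N(s)}{\kappa}\Big)^{1/67}.$$
The left side measures how poorly the item frequencies around $a$ predict $s$. The right side is a small power of the support of $s$ in the whole class.

**Lemma 2.** *Let $u$ be uniform, and draw $a$ and $s$ independently from $\mu_u$. Then $(a,s)$ is good with probability at least $1-\rho-139m/M$.*

*Proof:* Draw $i_1,\dots,i_M$ independently from $D_u$, and take $a=(i_1,\dots,i_\ell)$. Let $N_j=N(i_1,\dots,i_j)$, which is nonincreasing in $j$. Put $\gamma(x)=\ln\max(x/\kappa,1)$. We exclude four events.

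(i) $N(a)<\kappa$. This implies $N_M<\kappa$, so its probability is at most $\rho$.

(ii) $N(a)\ge\kappa>N(a,s_j)$ for some $j$. The pair $(a,s_j)$ has the law of $(a,i_{\ell+1})$. The sequence $(N_j)$ crosses $\kappa$ at most once, and $\ell$ has at least $M/2$ possible values. A union bound over $j$ gives probability at most $2m/M$.

(iii) $N(s)<N_L$. The first $L$ items contain $\lfloor L/m\rfloor$ disjoint blocks of length $m$, each with support at least $N_L$. These blocks and $s$ are exchangeable, and in this event $s$ has strictly the smallest support among them. The probability is at most $1/(\lfloor L/m\rfloor+1)\le3m/M$.

(iv) $Y>\gamma(N_L)/67$, where $Y=\sum_j\big(\gamma(N(a))-\gamma(N(a,s_j))\big)$. If $\gamma(N_L)=0$, then $Y=0$. With the convention $0/0=0$, telescoping over $\ell$ gives
$$\mathbb E\frac{Y}{\gamma(N_L)}=m\,\mathbb E\frac{\gamma(N_\ell)-\gamma(N_{\ell+1})}{\gamma(N_L)}\le\frac{2m}{M}.$$
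By Markov's inequality, the probability is at most $134m/M$.

Outside these events, $N(s)\ge N_L\ge N(a)\ge N(a,s_j)\ge\kappa$ for all $j$. Hence
$$\sum_j\ln\frac{N(a)}{N(a,s_j)}=Y\le\frac1{67}\ln\frac{N(s)}\kappa .\qquad\blacksquare$$

### B. Publishing the containers

**Algorithm 1: Containers**

1. Choose $\ell$ as above. Mark each tuple of $\mathbb I^\ell$ independently with probability $p=\min(1,M\tau^{-\ell})$.
2. For every marked $a$ and every item $i$, perturb $N(a)$ and $N(a,i)$. To each count, add $b$ and an independent centered Gaussian of variance $b^2/(4\lambda)$ clipped to $[-b,b]$. Call the results $\tilde N(a)$ and $\tilde N(a,i)$.
3. Call a marked $a$ an *anchor* if $\tilde N(a)\ge\kappa$, and put $n_a=\tilde N(a)$.
4. For each anchor, put $\varphi_a(i)=\min(1,\tilde N(a,i)/n_a)$ if $\tilde N(a,i)\ge\kappa$, and $\varphi_a(i)=0$ otherwise.
5. Output the anchors, the numbers $n_a$ and the nonzero values of $\varphi_a$, in sorted order.

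Always $N\le\tilde N\le N+2b$. Since $\kappa\ge2b(M+1)$, every count with $\tilde N\ge\kappa$ satisfies
$$0<N\le\tilde N\le(1+1/M)N. \tag{3}$$

Zero counts can therefore be skipped, and only occurring tuples need marks. To generate the marks, take the records in turn. Select each tuple of $D_u^\ell$ with probability $p$, using geometric skips, and discard the selected tuples that lie in an earlier record. Each record selects $pt_u^\ell\le eM$ tuples in expectation. As in [1], occurring tuples are sampled uniformly. For us, uniformity matters because it makes the marks independent of the data.

Write $\varphi_a(s)=\prod_j\varphi_a(s_j)$. For $R\in\{1,2,4,\dots\}$, define the *container*
$$\Gamma_{a,R}=\{s\in\mathbb I^m:\ 1/(2R)<\varphi_a(s)\le1/R\}.$$
Since $\sum_iN(a,i)\le(1+1/M)\tau N(a)$, inequality (3) gives $\sum_i\varphi_a(i)\le\tau'$. Let $\theta_a(i)=\varphi_a(i)/\tau'$, and give the remaining probability to a dummy item. We also write $\theta_a$ for the corresponding product distribution on tuples. Then
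$$\frac1{2RV}<\theta_a(s)\le\frac1V\ \text{ on }\Gamma_{a,R},\qquad|\Gamma_{a,R}|\le2RV. \tag{4}$$
The tuples of $\Gamma_{a,R}$ use only items with $\varphi_a(i)>1/(2R)$, and there are at most $4Rt$ of these.

Suppose that $a$ is marked and $(a,s)$ is good. Whatever the noise, $a$ is an anchor, and (3) gives $\varphi_a(s)\ge\frac12(\kappa/N(s))^{1/67}$. Therefore
$$s\in\Gamma_{a,R}\ \text{ for some $R$ with }\ N(s)\ge\kappa(R/2)^{67}. \tag{5}$$

**Lemma 3.** *Algorithm 1 is $(\varepsilon/2,\delta/2)$-differentially private.*

*Proof:* Fix the added record $D_u$, and let $Z_u$ be the number of marked tuples in $D_u^\ell$. We have $\mathbb Ee^{Z_u}\le e^{(e-1)eM}\le e^{5M}$. Hence $Z_u\le6M\lambda$ except with probability $e^{-\lambda}$. Condition on $\ell$ and on such marks.

The record changes at most $12M\lambda t$ counts, each by one. If the noise on these counts were not clipped, (2) would apply, because its variance is $169\lambda^2Mt/\varepsilon^2$. Clipping alters one of them with probability at most $24M\lambda t\,e^{-2\lambda}\le0.024\,\delta$. The total additive loss is at most $2e^{-\lambda}+(1+e^{\varepsilon/2})\cdot0.024\,\delta\le\delta/2$. ∎

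### C. Sampling inside a container

We regard functions on $m$-tuples over $d$ items as tensors in $(\mathbb R^d)^{\otimes m}$, with the Euclidean inner product. Put
$$\|f\|_*=\max\{\langle f,x_1\otimes\cdots\otimes x_m\rangle:\ \|x_j\|_2\le1\text{ for all }j\}.$$
The next lemma nearly attains this maximum with a tensor that need not be a product.

**Lemma 4.** *Let $\Gamma$ be a set of $m$-tuples over $d$ items, and let $\theta$ be a known product distribution with $\theta(s)\ge1/B$ on $\Gamma$. Let $f$ take values in $[-1,1]$ and vanish outside $\Gamma$. A query at $s\in\Gamma$ returns $f(s)$ plus independent centered noise of variance at most one. A query outside $\Gamma$ returns zero.*

*For every integer $r\ge1$, one can make at most $2mr^3d$ queries and compute, in time $\mathrm{poly}(m,r,d)$, a tensor $g$ with $\|g\|_2\le1$ and*
$$\mathbb E\langle f,g\rangle\ge\|f\|_*-2m\sqrt B\,r^{-1/4}.$$
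*The query points are chosen in advance, each with marginal law $\theta$. Any entry of $g$ can be evaluated in time $\mathrm{poly}(m,r,d)$.*

*Proof:* We construct subspaces $U_j\subseteq U_{j-1}\otimes\mathbb R^d$ of dimension at most $r$, starting from $U_0=\mathbb R$. Fix an orthonormal basis of $U_{j-1}$. For a prefix $s'$ of length $j-1$, let $E(s')$ be the vector of values of the basis tensors at $s'$. Then $\sum_{s'}\|E(s')\|^2\le r$.

Let $A_j$ be the matrix whose column at a suffix $s''$ of length $m-j$ is
$$A_j(s'')=\sum_{s',i}f(s',i,s'')\,E(s')\otimes e_i ,$$
where $e_i$ is the standard basis vector. If $(s',i,s'')\in\Gamma$, then $1/\theta(s',i)\le B\theta(s'')$. So at most $B\theta(s'')$ pairs $(s',i)$ contribute, and Bessel's inequality gives $\|A_j(s'')\|^2\le B\theta(s'')$.

To estimate a column, draw $(s',i)$ from $\theta$, query $(s',i,s'')$, and multiply the answer by $E(s')\otimes e_i/\theta(s',i)$. This estimate is unbiased. An answer has second moment at most two, so the estimate has second moment at most $2B\theta(s'')rd$. The average $\hat A$ of $2r^2d$ independent estimates satisfies
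$$\mathbb E\|\hat A-A_j(s'')\|^2\le B\theta(s'')/r. \tag{6}$$

For $j<m$, draw $r$ independent suffixes $s''_1,\dots,s''_r$ from $\theta$ and estimate their columns. Let $U_j$ be the span of the estimates, and let $\Pi_j$ be the projection onto it. Put
$$H=\frac1r\sum_{l=1}^r\frac{A_j(s''_l)A_j(s''_l)^{\mathsf T}}{\theta(s''_l)}.$$
The summands have mean $A_jA_j^{\mathsf T}$ and Frobenius norm at most $B$, so $\mathbb E\|H-A_jA_j^{\mathsf T}\|_F\le B/\sqrt r$. Each estimate lies in $U_j$, so (6) gives $\mathbb E\,\mathrm{tr}\big((I-\Pi_j)H(I-\Pi_j)\big)\le B/r$. Together,
$$\mathbb E\|(I-\Pi_j)A_j\|_{\mathrm{op}}^2\le2B/\sqrt r. \tag{7}$$

The matrix $A_m$ has a single column. Estimate it by $\hat A$, and let $g\in U_{m-1}\otimes\mathbb R^d$ have coordinates $\hat A/\|\hat A\|$, with $g=0$ if $\hat A=0$. Then $\langle f,g\rangle\ge\|A_m\|-2\|\hat A-A_m\|$.

Let $P_j$ be the projection onto $U_j\otimes(\mathbb R^d)^{\otimes(m-j)}$. These spaces decrease with $j$, and
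$$f=P_{m-1}f+\sum_{j=1}^{m-1}(P_{j-1}-P_j)f.$$
The first term has norm $\|A_m\|$. In orthonormal coordinates, the $j$-th term of the sum is the matrix $(I-\Pi_j)A_j$. A product tensor has rank one across the split between prefix and suffix, so
$$\|f\|_*\le\|A_m\|+\sum_{j<m}\|(I-\Pi_j)A_j\|_{\mathrm{op}}.$$
By (6) and (7), the expected loss is at most $(m-1)\sqrt{2B}\,r^{-1/4}+2\sqrt{B/r}\le2m\sqrt B\,r^{-1/4}$.

Each basis is stored in the coordinates of the preceding one. Thus $E(s')$ and $g(s)$ are products of at most $m$ matrices of size at most $r\times r$. ∎

## V. RELEASE ALGORITHM

### A. Operation

Fix the output of Algorithm 1, and let $\bar n=\sum_an_a$. Each record divides its weight equally among the $Z'_u$ anchors that it contains. For each $R$, define
$$T_a(s)=\sum_{u:\,a\subset D_u}\frac{\tau^m\mu_u(s)}{Z'_u},\qquad T_R(s)=\sum_{a:\,s\in\Gamma_{a,R}}T_a(s),\qquad \nu_R(s)=\sum_{a:\,s\in\Gamma_{a,R}}n_a .$$
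The function $\nu_R$ is public. Since $\tau^m\mu_u(s)\le1$ and $N(a)\le n_a$, we have $0\le T_R\le\nu_R$. The containers of one anchor are disjoint, so $\sum_RT_R\le\tau^mW$.

We estimate $T_R$ on the public set
$$\Lambda_R=\{s:\ \nu_R(s)\ge KR^{66}\}.$$
On this set, let $y_R=T_R/\nu_R\in[0,1]$. We write $[x]=\min(1,\max(0,x))$.

**Algorithm 2: Release**

For each $R\in\{1,2,4,\dots\}$ with $KR^{66}\le\bar n$, put $X=MR$ and perform Steps 1–4.

1. Independently for each anchor $a$, draw the query points for $X^4$ independent runs of Lemma 4. Use $\Gamma=\Gamma_{a,R}\cap\Lambda_R$, $\theta=\theta_a$, $B=2RV$, $r=X^{20}$ and $d\le4Rt$.
2. For each query of $a$ at a point $s\in\Gamma_{a,R}\cap\Lambda_R$, measure $y_R(s)$ with independent standard Gaussian noise.
3. Set $h_0=0$ on $\Lambda_R$. For $j=0,\dots,X^4-1$:
   - Let $f_j=y_R-[h_j]$ on $\Lambda_R$, and $f_j=0$ elsewhere.
   - For each $a$, apply Lemma 4 to $f_j\mathbf 1_{\Gamma_{a,R}}$ and obtain $g_a$. The answers come from an unused run of measurements, after subtracting $[h_j]$.
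   - Set $G_j=(\sqrt V/\nu_R)\sum_an_a\mathbf 1_{\Gamma_{a,R}}\,g_a$.
   - Set $h_{j+1}=(1-\eta_j)h_j+\eta_jG_j$, where $\eta_j=2/(j+2)$.
4. Let $\widehat T_R=\nu_R\,[h_{X^4}]$ on $\Lambda_R$, and $\widehat T_R=0$ elsewhere.

Output $\widehat W=\tau^{-m}\sum_R\widehat T_R$.

For the omitted values of $R$, the set $\Lambda_R$ is empty and we put $\widehat T_R=0$. Functions are stored through the tensors $g_a$ and evaluated only where needed. Only Step 2 reads the data.

### B. Privacy

**Lemma 5.** *For every possible output of Algorithm 1, Algorithm 2 is $(\varepsilon/2,\delta/2)$-differentially private.*

*Proof:* Fix the added record $D_u$. The anchors are fixed, so the weights of the other records do not change. Hence $y_R(s)$ changes by at most $\mathbf 1[s\subset D_u]/\nu_R(s)$. Given the query points, the squared distance between the two vectors of exact measurements is at most $S=\sum_{a,R}S_{a,R}$. Here $S_{a,R}$ is the sum of $\nu_R(s)^{-2}$ over the queries of $(a,R)$ that lie in $D_u^m\cap\Gamma_{a,R}\cap\Lambda_R$.

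The variables $S_{a,R}$ are independent. Each pair $(a,R)$ makes at most $X^4\cdot2MX^{60}\cdot4Rt=8tX^{65}$ queries. With $\omega=8tM^{65}/K^2$, we obtain
$$S_{a,R}\le\frac{8tX^{65}}{(KR^{66})^2}\le\omega .$$

Every $n_a$ is at least $\kappa$, so a tuple $s$ lies in at most $\nu_R(s)/\kappa$ containers of scale $R$. Using (4), $t_u^m\le V$ and $\kappa\ge K$,
$$\sum_a\mathbb ES_{a,R}\le8tX^{65}\sum_{s\in D_u^m\cap\Lambda_R}\frac{\nu_R(s)}{\kappa}\cdot\frac1V\cdot\frac1{\nu_R(s)^2}\le\frac{8tX^{65}}{\kappa KR^{66}}\le\frac\omega R .$$

Thus $\mathbb ES\le2\omega$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ now gives $\mathbb Ee^{S/\omega}\le e^4$. Except with probability $e^{4-2\lambda}\le e^{-\lambda}$, we have $S\le2\lambda\omega\le\varepsilon^2/(13\lambda)$. By (2), the measurements are $(\varepsilon/2,2e^{-\lambda})$-close. The remaining steps are post-processing. ∎

### C. Utility and running time

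**Lemma 6.** *Given the output of Algorithm 1, for every $R$,*
$$\mathbb E\|\widehat T_R-T_R\mathbf 1_{\Lambda_R}\|_1\le\frac{7\bar nV}{M^2R}.$$

*Proof:* We drop the subscript $R$ and write $\langle h,h'\rangle_\nu=\sum_{s\in\Lambda}\nu(s)h(s)h'(s)$. Consider the loss
$$\Phi(h)=\sum_{s\in\Lambda}\nu(s)\int_{y(s)}^{h(s)}\big([x]-y(s)\big)\,dx .$$
It is convex and vanishes at $y$. Its gradient for this inner product is $[h]-y$, which is 1-Lipschitz. Direct integration gives $\Phi(h)\ge\frac12\|[h]-y\|_\nu^2$, and convexity gives $\Phi(h_j)\le\langle f_j,y-h_j\rangle_\nu$.

Each $T_a$ is a sum of at most $n_a$ product tensors of norm at most $\sqrt V$. Therefore
$$\langle f_j,y\rangle_\nu=\sum_a\langle f_j\mathbf 1_{\Gamma_a},T_a\rangle\le\sqrt V\sum_an_a\|f_j\mathbf 1_{\Gamma_a}\|_* .$$
On the other hand, $\langle f_j,G_j\rangle_\nu=\sqrt V\sum_an_a\langle f_j\mathbf 1_{\Gamma_a},g_a\rangle$. The queries and noise of round $j$ are independent of $h_j$, so Lemma 4 yields
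$$\mathbb E\langle f_j,y-G_j\rangle_\nu\le\bar n\sqrt V\cdot2m\sqrt{2RV}\,X^{-5}\le3\bar nV/X^4 .$$

By Cauchy–Schwarz at each $s$, we have $\|G_j\|_\nu^2\le V\sum_an_a\|g_a\|_2^2\le\bar nV$. By convexity, the same bound holds for $h_j$. The Lipschitz property of the gradient gives
$$\begin{aligned}\Phi(h_{j+1})&\le\Phi(h_j)-\eta_j\langle f_j,G_j-h_j\rangle_\nu+2\eta_j^2\bar nV\\&\le(1-\eta_j)\Phi(h_j)+\eta_j\langle f_j,y-G_j\rangle_\nu+2\eta_j^2\bar nV.\end{aligned}$$

Put $\beta_j=\mathbb E\Phi(h_j)/(\bar nV)-3/X^4$. Then $\beta_{j+1}\le(1-\eta_j)\beta_j+2\eta_j^2$. Since $\eta_0=1$, induction gives $\beta_j\le8/(j+2)$ for $j\ge1$. So $\mathbb E\Phi(h_{X^4})\le11\bar nV/X^4$.

Finally, $\sum_s\nu(s)\le2RV\bar n$ by (4). Cauchy–Schwarz bounds the expected $\ell_1$ error by
$$\sqrt{2RV\bar n\cdot22\,\bar nV/X^4}\le\frac{7\bar nV}{M^2R}.\qquad\blacksquare$$

*Proof of Theorem 1:* Part 1 follows from Lemmas 3 and 5 by composition.

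For Part 2, recall that $\sum_RT_R\le\tau^mW$, and that $\tau^mW$ has total mass $n\tau^m$. Hence
$$\tau^m\|\widehat W-W\|_1\le\Big(n\tau^m-\sum_R\sum_{s\in\Lambda_R}T_R(s)\Big)+\sum_R\|\widehat T_R-T_R\mathbf 1_{\Lambda_R}\|_1. \tag{8}$$

By (3), $\bar n\le(1+1/M)\sum_uZ_u$, where $Z_u$ again counts the marked tuples in $D_u^\ell$. So $\mathbb E\bar n\le3Mn$. By Lemma 6 and $V\le1.1\tau^m$, the last sum in (8) has expectation at most $47n\tau^m/M$.

It remains to bound the term in parentheses. Call $(s,R)$ *safe* if $N(s)\ge\kappa(R/2)^{67}$. By (5) and $Z'_u\le Z_u$,
$$\sum_{(s,R)\text{ safe}}T_R(s)\ge\tau^m\sum_{u:\,Z_u>0}\frac1{Z_u}\sum_{\text{marked }a\subset D_u}\ \Pr_{s\sim\mu_u}[(a,s)\text{ is good}].$$
For every $\ell$, we have $\Pr[Z_u=0]\le e^{-M}\le1/M$. Given $\ell$ and $Z_u>0$, a uniformly chosen marked tuple of $D_u^\ell$ is uniform on $D_u^\ell$, by symmetry. By Lemma 2, the expected mass of the safe pairs is therefore at least
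$$n\tau^m\big(1-\rho-139m/M-1/M\big).$$

If $(s,R)$ is safe but $s\notin\Lambda_R$, then
$$T_R(s)\le\nu_R(s)<KR^{66}\le\frac{N(s)}{4MR}\le\frac{\tau^mW(s)}{MR}.$$
The last step uses $(\tau/t_u)^m\ge1/e$. Summed over $s$ and $R$, these pairs have mass at most $2n\tau^m/M$.

Substituting into (8), the expected error for the class is at most $n(\rho+189m/M)$. We now add the classes. By Lemma 1, the average of $\rho$, weighted by class size, is at most $1-\sigma+1/M$. This proves Part 2.

For Part 3, fix $\ell$. The number of tuples selected in Algorithm 1 is a sum of independent Bernoulli variables with mean at most $eMn$, so each of its fixed moments is polynomial. The quantities $\bar n$ and $R\le\bar n^{1/66}$ are polynomial in this number and in $n$. Hence so are the number and size of the tensors $g_a$, up to factors polynomial in $t$ and $M$. Evaluating $\nu_R$, $h_j$ or $\widehat W$ at one tuple takes a single pass over these objects.

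Finally, (4) gives $\tau^{-m}\widehat T_R\le\tau^{-m}\nu_R\le3R\sum_an_a\theta_a$. Thus $\widehat W$ is dominated by an explicit combination of product distributions with polynomial total mass. When $\|\widehat W\|_1\ge1$, rejection sampling from this combination produces $Q$ in expected polynomial time. ∎

### D. Choosing the generalization

In [1], anonymity is reached by mapping items to coarser ones, such as cell towers to regions. A map chosen from the data can itself leak information. We show that the choice can be made privately from a public list $\mathcal G_1,\dots,\mathcal G_q$ of efficiently computable maps, ordered from most to least preferred. Generalization does not increase record lengths.

**Theorem 2.** *Given $\sigma$ and such a list, there is a $(2\varepsilon,2\delta)$-differentially private algorithm, with expected time polynomial in $n,t,M,q$ and $\log(1/\delta)$, that has the following property. Suppose that $\mathcal G_j(D)$ is $\sigma$-$(2k_0)^M$-anonymous. Then, with probability at least $1-\delta$, the algorithm selects an index $j'\le j$ for which its release of $W$ for $\mathcal G_{j'}(D)$ has expected $\ell_1$ error at most*
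$$n(1-\sigma+200m/M)+O(\ln(2q/\delta)/\varepsilon).$$

*Proof:* Define the score
$$\Psi(D)=\sum_u\sum_{s\in D_u^M}\mu_u(s)\,\big[\,2-\mathrm{cr}(u,s)/k_0\,\big],$$
where the brackets again denote clipping to $[0,1]$. Then $n\Pr[\mathrm{cr}<k_0]\le\Psi\le n\Pr[\mathrm{cr}<2k_0]$.

Add a record $D_v$. Its own terms sum to at most one. For a fixed $s$, an old term is nonzero only if $\mu_u(s)>W(s)/(2k_0)$, which holds for at most $2k_0$ records. Each such term decreases by at most $\mu_v(s)/k_0$. Summing over $s$, the old terms decrease by at most two. Hence $\Psi-(1-\sigma)n$ changes by at most three.

Estimate this quantity for every $\mathcal G_i(D)$ from $O(n^2\ln(2q/\delta))$ samples of $(u,s)$. By Hoeffding's inequality, all estimates are within one of the truth except with probability $\delta/4$. Accurate estimates for two neighboring datasets differ by at most five.

Now apply the AboveThreshold mechanism [4, Theorems 3.23 and 3.24], with signs reversed. On value sequences that differ by at most five, its outputs are $(\varepsilon,0)$-close. It stops at the first value that it judges to be below a threshold. With probability $1-\delta/2$, all its comparisons are correct up to $\Delta=O(\ln(2q/\delta)/\varepsilon)$. Use the threshold $\Delta+2$, and output zero if no index is selected.

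The selection is $(\varepsilon,\delta)$-differentially private, because $(1+e^\varepsilon)\delta/4\le\delta$. With probability at least $1-\delta$, it stops at some $j'\le j$ with $\Psi(\mathcal G_{j'}(D))\le(1-\sigma)n+2\Delta+3$. Apply Theorem 1 to $\mathcal G_{j'}(D)$. ∎

## VI. LOWER BOUNDS

Both bounds in this section hold regardless of running time.

### A. The threshold

**Theorem 3.** *Let $t\ge31^2$, $\varepsilon\le1$, $\delta\le t^{-1/2}$, $\sigma<1$ and $n=\lfloor\sqrt t/31\rfloor$. For all $m,M\ge1$, every $(\varepsilon,\delta)$-differentially private algorithm has $\mathbb E\|\widehat W-W\|_1>n/4$ on some dataset of $n$ records of length $t$ that is $\sigma$-$k^M$-anonymous with $k=(1-\sigma)2^{-M}n$.*

*Proof:* Draw $p_1,\dots,p_t$ independently and uniformly from $[-1,1]$. Given these, draw independent signs $x_{uj}$ with mean $p_j$, and let $D_u=\{(j,x_{uj}):j\le t\}$. Every such dataset has the stated anonymity, by (1). Suppose that the expected error is at most $n/4$ on all of them.

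The column mean $\bar x_j$ equals $t/n$ times the difference between the $W$-masses of the events $s_1=(j,+1)$ and $s_1=(j,-1)$. Compute the same expression from $\widehat W$, clip it to $[-1,1]$, and call it $z_j$. Then $\sum_j\mathbb E|z_j-\bar x_j|\le t/4$.

Let $\psi_j(p)=\mathbb E[z_j\mid p_j=p]$. Differentiating the likelihood and then integrating by parts gives
$$\mathbb E\Big[z_j\sum_u(x_{uj}-p_j)\Big]=\mathbb E[(1-p_j^2)\psi_j'(p_j)]=2\,\mathbb E[p_jz_j]\ge\frac23-2\,\mathbb E|z_j-\bar x_j| .$$
So the variables $Y_u=\sum_jz_j(x_{uj}-p_j)$ satisfy $\sum_u\mathbb EY_u\ge t/6$.

Define $Y'_u$ in the same way from a run without record $u$. Independence gives $\mathbb E(Y'_u)^2\le t$. Since $|Y_u|\le2t$, privacy gives $\mathbb EY_u\le e^\varepsilon\,\mathbb E|Y'_u|+2t\delta\le5\sqrt t$. Hence $t/6\le5n\sqrt t\le5t/31$, a contradiction. ∎

For example, fix $m$, and take $M=2000m$, $\sigma=0.9$, $\varepsilon=1$ and $\delta=1/t$. Theorem 1 gives error at most $n/5$ above a threshold $k_0=O(\sqrt t\log^3t)$. By Theorem 3, no algorithm guarantees this with a threshold of $o(\sqrt t)$.

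### B. The need for anonymity

Let $\mathrm{reid}(D)=\frac1n\sum_{s\in\mathbb I^m}\max_u\mu_u(s)$. This is the success probability of the best guess of a random record's owner from $m$ of its random items. It is at least $\mathbb E[1/\mathrm{cr}(u,s)]$, so it exceeds $(1-\sigma)/k$ whenever $D$ is not $\sigma$-$k^m$-anonymous.

**Theorem 4.** *Let $D$ be any dataset, and let $D'$ keep each record independently with probability $1/2$. Let $W'$ be the function $W$ of $D'$. Every $(\varepsilon,\delta)$-differentially private algorithm, even one designed for $D$, satisfies on input $D'$*
$$\mathbb E\|\widehat W-W'\|_1\ge\frac{1-\delta}{1+e^\varepsilon}\;n\cdot\mathrm{reid}(D).$$

*Proof:* Fix $s$, let $u$ maximize $\mu_u(s)$, and condition on which other records are kept. The two equally likely inputs are neighbors, and their values of $W'(s)$ differ by $\mu_u(s)$.

Apply Definition 2 to the event on which the first output density exceeds the second, and to its complement. Adding the two inequalities shows that the output laws have common mass at least $2(1-\delta)/(1+e^\varepsilon)$. On this common part, the two errors at $s$ sum to at least $\mu_u(s)$. The expected error at $s$ is therefore at least $\mu_u(s)(1-\delta)/(1+e^\varepsilon)$. Summing over $s$ finishes the proof. ∎

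## VII. CONCLUSION

We showed that $\sigma$-$k^M$-anonymity, in the sense of Definition 1, allows the distribution of $m$-tuples to be released with differential privacy in expected polynomial time, with error $1-\sigma+O(m/M)$. The required crowd is $\sqrt t/\varepsilon$ times a polynomial in $M$ and $\log(t/\delta)$, however large or sparse the dataset is.

Three limitations remain. We did not optimize the constants or the exponent of $M$, and they are far too large for deployment. The generalization must come from an explicit public list. Finally, the released tuples are shorter than those for which anonymity is assumed. For records of equal length, exponential time removes this loss, up to further logarithmic factors in the threshold [13]. Whether polynomial time suffices for $m=M$ remains open.
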